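# Faster Distributionally Robust Learning with Multilevel Smoothing and Dual Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein distributionally robust supervised learning (WDRSL) with a generalized linear loss is a nonsmooth finite-sum problem over $n$ samples in $d$ dimensions. Yu, Lin, Mazumdar and Jordan solved its min-max form with $O(n\log(1/\epsilon)+1/\epsilon^2)$ component evaluations. Accelerated variance reduction gives $\tilde O(n+\sqrt n/\epsilon)$, which is optimal for Lipschitz finite sums of unrestricted dimension when $\epsilon\lesssim1/\sqrt n$. We reduce the count to $\tilde O(n+\sqrt d/\epsilon)$. The total running time is $\tilde O(nd+d^{3/2}/\epsilon)$, with no further polynomial term in $d$. The guarantee covers the true worst-case risk and needs no smoothness of the loss. It follows from a theorem on arbitrary convex Lipschitz finite sums with proximal oracles. For that class we also show that $\sqrt d/n$ is, up to logarithms, the best accuracy attainable with a nearly linear number of bounded queries.

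## 1 Introduction

A classifier that will face a shifted distribution can be trained against the worst distribution in a Wasserstein ball around the data. For generalized linear losses, duality makes this a finite convex program (Shafieezadeh-Abadeh et al., 2015). Every sample contributes a nonsmooth term, because the adversary may flip its label. These terms are what make large datasets expensive.

Yu et al. (2021) wrote the program as a smooth min-max problem and proposed a variance-reduced extragradient method, SEVR. Their main theorem bounds the number of component evaluations by

$$O\Big(n\log\frac1\epsilon+\frac{D_L}{\epsilon}+\frac{(\ell+\kappa+1)^2D_u^4}{\epsilon^2}\Big).\tag{1}$$

Here $\ell$ is the smoothness of the loss, $\kappa$ is the transport weight on labels, $D_L$ is the initial gap, and $D_u$ is the initial primal-dual distance to a saddle point. The dual variable has $n$ coordinates, so $D_u^2$ can be of order $n$.

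Smoothing followed by accelerated variance reduction needs only $\tilde O(n+\sqrt n/\epsilon)$ evaluations. Woodworth and Srebro (2016) proved a matching lower bound, but their instances have dimension larger than $n$. Large training sets are usually in the opposite regime. We show that in this regime $\sqrt n$ can be replaced by $\sqrt d$.

| Method | Component evaluations, up to logarithms |
|---|---|
| SEVR (Yu et al., 2021) | $n+D_L/\epsilon+(\ell+\kappa+1)^2D_u^4/\epsilon^2$ |
| Stochastic subgradient (Nemirovski et al., 2009) | $G^2D^2/\epsilon^2$ |
| Smoothing and acceleration (Shalev-Shwartz and Zhang, 2016; Allen-Zhu, 2017) | $n+\sqrt n\,GD/\epsilon$ |
| **Theorem 4.4** | $n+\sqrt d\,GD/\epsilon$ |

In the table, $G$ is a Lipschitz constant of the objective and $D$ is the initial distance in the primal variable alone.

**Contributions.**

1. We give an algorithm, *Multilevel Smoothing with Dual Transfer* (MSDT), that solves WDRSL in expected time $\tilde O(nd+d^{3/2}GD/\epsilon)$. It bounds both the gap used by Yu et al. and the excess worst-case risk, under weaker assumptions than theirs.
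2. We prove the same bound on the number of evaluations for every convex Lipschitz finite sum with proximal oracles. This includes support vector machines and least absolute deviations.
3. We show that the accuracy MSDT reaches in polylogarithmically many passes is optimal up to logarithms, among methods that query such a sum in a bounded region.

**Organization.** Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 contains the reduction to finite sums, the algorithm and the lower bound. Section 5 lists the remaining questions. All proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$. Norms are Euclidean, $\mathbb B$ is the unit ball, and $\tilde O$ hides polylogarithmic factors. An affine function $a$ on $\mathbb R^p$ is identified with the vector $(\nabla a,a(0))\in\mathbb R^{p+1}$, so $|a(u)|\le\sqrt2\|a\|$ on $\mathbb B$. The Moreau envelope of a convex function $h$ is
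$$h^\rho(v)=\min_u\Big\{h(u)+\frac{\|u-v\|^2}{2\rho}\Big\},$$
and the minimizer is $\operatorname{prox}_{\rho h}(v)$. Running times count operations on real numbers.

## 2 Related Work

Li et al. (2019) gave a deterministic first-order method for robust logistic regression. Song et al. (2022) treated robust problems with linear programming formulations, by a method that also exploits sparsity. Our focus is the worst-case cost on dense data.

**Variance reduction.** Alacaoglu and Malitsky (2022) obtained a complexity of the form $n+\sqrt n/\epsilon$ for monotone finite sums. The closest precedent for our result is Agarwal et al. (2020), who replaced $\sqrt n$ by $\sqrt d$ for least squares using leverage scores. They also covered losses whose second derivative is bounded above and away from zero, and left broader classes as future work. Their condition excludes the absolute values in WDRSL. Sakaue (2026) obtains a related $\sqrt d$ scale in small-loss online regret, with an algorithm that maintains matrices.

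**High-accuracy methods.** Cutting planes take time $\tilde O(nd^2+d^3)$ (Lee et al., 2015). Interior point methods take $\tilde O(nd+d^{2.5})$ for linear programs (van den Brand et al., 2021), a class that does not include the nonlinear loss and conic constraint here. For empirical risk minimization with given self-concordant barriers, they take $\tilde O(nd+d^6\sqrt n)$ (Liu et al., 2025). Such methods remain preferable for very small $\epsilon$.

**Sampling.** Several of our ingredients have earlier sources.

- Matching sampling rates to magnitudes comes from sketching (Indyk and Woodruff, 2005; Clarkson and Woodruff, 2015).
- Extending a solution from a sample to the whole dataset appears in Clarkson (1995) and in the repeated halving of Cohen et al. (2015).
- Carmon et al. (2024) subtract tangents to obtain nonnegative losses with one-sided uniform bounds.
- Our outer loop is a dual form of iterative refinement (Adil et al., 2019; Jambulapati et al., 2024).
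- Our reweighting resembles survey calibration (Deville and Särndal, 1992).
- We control adaptivity by description length, as do Dwork et al. (2015).
- Our inner solver is that of Chambolle et al. (2018).

To our knowledge, the new ideas are the coupling of the smoothing parameter to the sampling rate, and the procedure that turns a sampled dual solution into a feasible one.

## 3 Preliminaries

**WDRSL.** Let $\widehat{\mathbb P}_n$ be the empirical distribution of $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$, $i\in[n]$. Let $\mathcal W$ be the Wasserstein distance for the cost $\|x-x'\|+\kappa|y-y'|$, where $\kappa>0$. For a radius $\delta>0$, the goal is to minimize the worst-case risk

$$\mathcal R(\beta)=\sup_{\mathbb P:\ \mathcal W(\mathbb P,\widehat{\mathbb P}_n)\le\delta}\mathbb E^{\mathbb P}\big[\Psi(\langle x,\beta\rangle)-y\langle x,\beta\rangle\big].$$

**Assumption 3.1.** The function $\Psi$ is convex, with least Lipschitz constant $L\in(0,\infty)$, and $\|x_i\|\le1$ for all $i$.

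Yu et al. also require $\Psi$ to be smooth. We access $\Psi$ only through its values.

Put $w=(\lambda,\beta)$, $\Lambda=\{w:(L+1)\|\beta\|\le\lambda\}$ and $b_i(w)=y_i\langle x_i,\beta\rangle-\kappa\lambda$. The min-max problem of Yu et al. is

$$\min_{w\in\Lambda}\ \max_{\gamma\in[-1,1]^n}\ \mathcal L(w,\gamma),\qquad \mathcal L(w,\gamma)=\lambda(\delta-\kappa)+\frac1n\sum_{i=1}^n\big(\Psi(\langle x_i,\beta\rangle)+\gamma_ib_i(w)\big).\tag{2}$$

Let $P(w)=\max_\gamma\mathcal L(w,\gamma)$. This function is Lipschitz on $\mathbb R^{d+1}$ with constant
$$G=L+1+\kappa+|\delta-\kappa|.$$
Wasserstein duality gives $\mathcal R(\beta)=\min\{P(\lambda,\beta):(\lambda,\beta)\in\Lambda\}$; see Shafieezadeh-Abadeh et al. (2015) and Yu et al. (2021, Appendix A), whose argument does not use smoothness. Like Yu et al., we assume that (2) has a saddle point $(w^\star,\gamma^\star)$, and we fix one.

**Definition 3.2.** For $\hat w\in\Lambda$ and $\hat\gamma\in[-1,1]^n$, let $\operatorname{Gap}(\hat w,\hat\gamma)=P(\hat w)-\mathcal L(w^\star,\hat\gamma)$.

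The bound (1) concerns the smaller quantity $\Delta=\mathcal L(\hat w,\gamma^\star)-\mathcal L(w^\star,\hat\gamma)$. From the definitions,

$$\operatorname{Gap}(\hat w,\hat\gamma)\ \ge\ \max\big\{\Delta,\ \mathcal R(\hat\beta)-\min\mathcal R\big\}.\tag{3}$$

## 4 Main Results

### 4.1 WDRSL as Lipschitz Finite-Sum Minimization

Let $m\ge2$, and let $f_1,\dots,f_m:\mathbb R^p\to\mathbb R$ be convex and 1-Lipschitz. Consider

$$F^\star=\min_{w\in\mathbb B}F(w),\qquad F=\frac1m\sum_{i=1}^mf_i.\tag{4}$$

One *evaluation* takes $(i,v,\rho)$ and returns $\operatorname{prox}_{\rho f_i}(v)$ together with the value of $f_i$ there. Affine minorants of the components play the role of dual variables.

**Definition 4.1.** An *$\epsilon$-solution* of (4) consists of a random point $\hat w\in\mathbb B$ and random affine functions $l_i\le f_i$ on $\mathbb R^p$ such that, with $l=\frac1m\sum_il_i$,
$$\mathbb E[F(\hat w)]-F^\star\le\epsilon,\qquad \mathbb E[F(u)-l(u)]\le2(F(u)-F^\star)+\epsilon\quad\text{for each fixed }u\in\mathbb B.$$

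**Proposition 4.2.** *Let Assumption 3.1 hold, let $\|w^0-w^\star\|\le D$, and let $0<\epsilon\le GD$. From $w^0$ and $D$ one can form an instance of (4) with $m=3n$ and $p=d+1$ such that:*

1. *an evaluation takes $O(d)$ operations and a binary search over $O(\log(2GD/\epsilon))$ values of $\Psi$;*
2. *any $\epsilon/(24GD)$-solution yields, in $O(nd)$ operations, a feasible pair with $\mathbb E[\operatorname{Gap}(\hat w,\hat\gamma)]\le\epsilon$.*

### 4.2 Smoothing Meets Subsampling

MSDT maintains minorants $l_i$ and works with the nonnegative residuals $h_i=f_i-l_i$. Thus $F=l+H$, where $H=\frac1m\sum_ih_i$. The method has three parts.

*A cheap surrogate.* A residual of size about $\rho$ survives smoothing with a parameter of order $\rho$. Residuals of that size matter only if there are at least $\epsilon m/\rho$ of them. A sample at rate $p\rho/(\epsilon m)$ then contains about $p$ of them, which suffices for a union bound over the ball. We therefore use nested samples, on each of which the weight times the smoothing parameter is about $\epsilon/p$. An accelerated method spends about $\sqrt p/\epsilon$ evaluations on each level.

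*Refinement.* Summing the levels can overcount $H$ by a logarithmic factor. This is harmless once $H$ is small at the optimum. Until then, the tangents at the surrogate's minimizer recover a fixed fraction of that residual, and we use them to raise the minorants.

*Transfer.* Tangents from a sparse sample carry large weights, so adding them directly would violate $l_i\le f_i$. We spread their weight over larger and larger samples by solving small regression problems. A component whose weight would grow too quickly is capped and retired from the sparser levels. The loss from capping is then paid only once per component and level in each epoch.

The parameters are

$$J=\lceil\log_2m\rceil,\quad C=3(J+1),\quad R=48(J+1)^2,\quad \xi=\frac{\epsilon}{10^4(J+1)^2},\quad M=\Big\lceil\frac{mp}{\xi}\Big\rceil,$$

$$k=50pR(J+1)\ln M,\qquad \nu=\frac{\xi}{100RJ^3k},\qquad S=\lceil16C\ln(1/\xi)\rceil,$$

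$$\omega_j=\frac{2^j}{m},\qquad \rho_j=\frac{\nu}{\omega_j},\qquad \eta_j=\frac{\xi^2}{k\,\omega_{j-1}^2}.$$

A *grid vector* has all coordinates in $M^{-10}\mathbb Z\cap[-M^{10},M^{10}]$. The Huber function is $\chi(s)=s^2/2$ for $|s|\le1$ and $\chi(s)=|s|-1/2$ otherwise.

---

**Algorithm 1: Multilevel Smoothing with Dual Transfer (MSDT)**

**Initialization.** Set $v_i=\operatorname{prox}_{f_i}(0)$ and $l_i(u)=f_i(v_i)-\langle v_i,u-v_i\rangle$.

**For each epoch** $s=0,\dots,S$, do steps 1–3.

**1.** Put $h_i=f_i-l_i$. Draw independent uniform signs $\sigma_{ij}$ for $i\in[m]$, $j\in[J]$. For $0\le j\le J$, set $\mathcal S_j=\{i:\sigma_{i1}=\dots=\sigma_{ij}=1\}$ and $\mathcal A_j=[m]$. In particular, $\mathcal S_0=[m]$.

**2.** For each round $r=1,\dots,R$, do (a)–(d).

(a) *Solve.* Define
$$\widetilde H=\sum_{j=0}^J\omega_j\sum_{i\in\mathcal S_j\cap\mathcal A_j}h_i^{\rho_j},\qquad\Phi=l+8\widetilde H.$$
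Find a grid vector $w\in\mathbb B$ with
$$\max_{u\in\mathbb B}\langle\nabla\Phi(w),w-u\rangle\le\xi.\tag{5}$$

(b) *Linearize.* For all $i\in[m]$ and $0\le j\le J$, let $t_{ij}$ be the affine function tangent to $h_i^{\rho_j}$ at $w$ if $i\in\mathcal A_j$. Otherwise let $t_{ij}=0$.

(c) *Transfer.* Set $a_{iJ}=t_{iJ}$. For $j=J,\dots,1$, find a grid vector $z_j\in\mathbb R^{p+1}$ with
$$\|\nabla\Xi_j(z_j)\|\le\xi,\qquad\Xi_j(z)=\sum_{i\in\mathcal S_{j-1}}\big(\chi(\langle a_{ij},z\rangle)-\sigma_{ij}\langle a_{ij},z\rangle\big)+\frac{\eta_j}2\|z\|^2,\tag{6}$$
and set, for all $i\in[m]$,
$$\pi_{ij}=\chi'(\langle a_{ij},z_j\rangle),\qquad a_{i,j-1}=t_{i,j-1}+\big(1+\min\{\pi_{ij},1/J\}\big)a_{ij}.\tag{7}$$

(d) *Retire.* For each $j\in[J]$, remove $\mathcal B_j=\{i\in[m]:\pi_{ij}>1/J\}$ from $\mathcal A_j,\dots,\mathcal A_J$. Store $a_i^{(r)}=a_{i0}$.

**3.** Update $l_i\leftarrow l_i+\frac1{CR}\sum_{r=1}^Ra_i^{(r)}$.

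**Output** the last point $w$ and the functions $l_i$.

---

The vectors in (5) and (6) are computed by the solver of Lemma B.7. It is essential that steps (b)–(d) apply the same formulas to sampled and unsampled components. All the resulting objects then depend on the signs only through a short list of grid vectors.

**Theorem 4.3.** *For every $\epsilon\in(0,1)$, MSDT returns an $\epsilon$-solution of (4). The expected number of evaluations is*
$$O\Big(m\log^5\frac{mp}{\epsilon}+\frac{\sqrt p}{\epsilon}\log^{13}\frac{mp}{\epsilon}\Big),$$
*and the expected number of other operations is $\tilde O(mp+p^{3/2}/\epsilon)$. If $\epsilon\le\sqrt p/m$, every query point has norm at most 5.*

Combining Theorem 4.3 with Proposition 4.2 and (3) gives our main result.

**Theorem 4.4.** *Let Assumption 3.1 hold. Given $w^0$, $D\ge\|w^0-w^\star\|$ and $0<\epsilon\le GD$, MSDT yields $\hat w=(\hat\lambda,\hat\beta)\in\Lambda$ and $\hat\gamma\in[-1,1]^n$ with $\mathbb E[\operatorname{Gap}(\hat w,\hat\gamma)]\le\epsilon$. In particular,*
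$$\mathbb E[\Delta]\le\epsilon\qquad\text{and}\qquad\mathbb E[\mathcal R(\hat\beta)]-\min\mathcal R\le\epsilon.$$
*The expected number of component evaluations and the expected total running time are, respectively,*
$$\tilde O\Big(n+\frac{\sqrt d\,GD}{\epsilon}\Big)\qquad\text{and}\qquad\tilde O\Big(nd+\frac{d^{3/2}GD}{\epsilon}\Big).$$

**Remark 4.5.** Normalize $GD=1$ and ignore logarithms. Throughout the range $d<n<1/\epsilon^2$, Theorem 4.4 improves on $\min\{1/\epsilon^2,\ n+\sqrt n/\epsilon\}$ by the factor $\min\{\sqrt{n/d},\ 1/(\epsilon\sqrt n)\}$. For example, take $n=d^2$ and $\epsilon=d^{-3/2}$. MSDT takes time $d^3$, which is the size of the input. Accelerated variance reduction takes $d^{3.5}$, while stochastic subgradients and cutting planes take $d^4$.

**Remark 4.6.** The gain is polynomial, but our logarithmic factors are larger than those in (1). We have not optimized them, and we make no claim about practical performance.

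### 4.3 The Limit of Nearly Linear Complexity

For $p\le m$, Theorem 4.3 reaches accuracy $\sqrt p/m$ with $\tilde O(m)$ evaluations. The earlier bounds reach $1/\sqrt m$ with this budget. The next theorem shows that the new accuracy is optimal up to logarithms.

**Theorem 4.7.** *Let $K\ge1$, let $q\ge4$ be an integer, and suppose $576K^2q^3\ln m\le p\le m$. Consider a randomized algorithm that makes at most $mq/64$ evaluations, all at points of norm at most $K$, and returns $\hat w\in\mathbb B$. On some instance of (4),*
$$\mathbb E[F(\hat w)]-F^\star\ \ge\ \frac{\sqrt p}{768\,K\,q^2\,m\sqrt{\ln m}}.$$

**Remark 4.8.** MSDT fits this model with $K=5$ and polylogarithmic $q$. To make its budget deterministic, restart any run that exceeds twice the bound on its expected cost, at most $\lceil\log_2(1/\epsilon)\rceil$ times. The expected error remains $O(\epsilon)$. Theorem 4.7 concerns the oracle problem (4); it is not a running-time lower bound for WDRSL.

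## 5 Conclusions

WDRSL with a convex Lipschitz generalized linear loss can be solved with $\tilde O(n+\sqrt d/\epsilon)$ component evaluations, each taking $\tilde O(d)$ time. Up to logarithms, the sample size enters only through the cost of reading the data. We do not know whether the term $\sqrt d/\epsilon$ is optimal when $\epsilon$ is far below $\sqrt d/n$. It also remains to exploit sparse features and to reduce the logarithmic factors.

## References

- D. Adil, R. Kyng, R. Peng and S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. *SODA*, 2019.
- N. Agarwal, S. Kakade, R. Kidambi, Y. T. Lee, P. Netrapalli and A. Sidford. Leverage score sampling for faster accelerated regression and ERM. *ALT*, 2020.
- A. Alacaoglu and Y. Malitsky. Stochastic variance reduction for variational inequality methods. *COLT*, 2022.
- Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.
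- J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song and D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. *STOC*, 2021.
- D. Carmon, R. Livni and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. *AISTATS*, 2024.
- A. Chambolle, M. J. Ehrhardt, P. Richtárik and C.-B. Schönlieb. Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. *SIAM J. Optim.*, 2018.
- K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.
- K. L. Clarkson and D. P. Woodruff. Sketching for M-estimators: A unified approach to robust regression. *SODA*, 2015.
- M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
- J.-C. Deville and C.-E. Särndal. Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.*, 1992.
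- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.
- P. Indyk and D. P. Woodruff. Optimal approximations of the frequency moments of data streams. *STOC*, 2005.
- A. Jambulapati, J. R. Lee, Y. P. Liu and A. Sidford. Sparsifying generalized linear models. *STOC*, 2024.
- Y. T. Lee, A. Sidford and S. C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. *FOCS*, 2015.
- J. Li, S. Huang and A. M.-C. So. A first-order algorithmic framework for Wasserstein distributionally robust logistic regression. *NeurIPS*, 2019.
- Y. P. Liu, R. Peng, C. Tang, A. Weng and J. Yang. Adaptive matrix sparsification and applications to empirical risk minimization. arXiv:2512.02003, 2025.
- A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.
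- S. Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.
- S. Shafieezadeh-Abadeh, P. Mohajerin Esfahani and D. Kuhn. Distributionally robust logistic regression. *NeurIPS*, 2015.
- S. Shalev-Shwartz and T. Zhang. Accelerated proximal stochastic dual coordinate ascent for regularized loss minimization. *Math. Program.*, 2016.
- C. Song, C. Y. Lin, S. J. Wright and J. Diakonikolas. Coordinate linear variance reduction for generalized linear programming. *NeurIPS*, 2022.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- Y. Yu, T. Lin, E. Mazumdar and M. I. Jordan. Fast distributionally robust learning with variance reduced min-max optimization. arXiv:2104.13326, 2021.

## A Postponed Proofs in Subsection 4.1

**Proof of Proposition 4.2.** Divide the interval of radius $D$ around $\langle x_i,\beta^0\rangle$ into $\lceil16LD/\epsilon\rceil$ equal pieces. Let $\Psi_i$ interpolate $\Psi$ linearly on these pieces, with the two end pieces extended to infinity. Then $\Psi_i$ is convex and $L$-Lipschitz, and $0\le\Psi_i-\Psi\le\epsilon/8$ on the interval. For $i\in[n]$, define

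$$g_i(w)=3\Psi_i(\langle x_i,\beta\rangle),\qquad g_{n+i}(w)=3|b_i(w)|,\qquad g_{2n+i}(w)=3\lambda(\delta-\kappa)+3G\operatorname{dist}(w,\Lambda).$$

These functions are convex and $6G$-Lipschitz. Our instance is $f_i(v)=g_i(w^0+Dv)/(6GD)$ for $i\in[3n]$.

The proximal problem for $g_i$ is one-dimensional. Binary search over the breakpoints, which are computed on demand, solves it exactly. The proximal map of $g_{n+i}$ is a soft threshold. That of $g_{2n+i}$ is a translation followed by a step toward the projection onto $\Lambda$, which has a closed form. This proves the first claim.

For the second claim, return to the original variables. Let $\bar P$ be the average of the $3n$ functions $g_i$, and let $\bar P^\star$ be its minimum over $w^0+D\mathbb B$. Write $\Pi$ for the projection onto $\Lambda$. On that ball,
$$P(\Pi w)\le P(w)+G\operatorname{dist}(w,\Lambda)\le\bar P(w).$$
Hence $P(w^\star)\le\bar P^\star\le\bar P(w^\star)\le P(w^\star)+\epsilon/8$.

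After rescaling, the given solution provides a point $\bar w$ and minorants $l_i\le g_i$ with accuracy $\epsilon/4$. The point $\hat w=\Pi\bar w$ therefore satisfies $\mathbb E[P(\hat w)]-P(w^\star)\le3\epsilon/8$.

Every affine minorant of $3|b_i|$ has the form $3\hat\gamma_ib_i-c_i$ with $|\hat\gamma_i|\le1$ and $c_i\ge0$. Read $\hat\gamma_i$ from $l_{n+i}$. Since all the differences $g_i-l_i$ are nonnegative,
$$P(w^\star)-\mathcal L(w^\star,\hat\gamma)=\frac1n\sum_{i=1}^n\big(|b_i(w^\star)|-\hat\gamma_ib_i(w^\star)\big)\le\bar P(w^\star)-l(w^\star).$$
By Definition 4.1, the right side has expectation at most $2(\epsilon/8)+\epsilon/4=\epsilon/2$. Adding the two bounds gives $\mathbb E[\operatorname{Gap}]\le7\epsilon/8$. ∎

## B Postponed Proofs in Subsection 4.2

We use standard properties of the Moreau envelope. If $h\ge0$ is convex and 2-Lipschitz, then $h^\rho$ is convex and $(1/\rho)$-smooth, and

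$$\max\{0,h-2\rho\}\le h^\rho\le h,\qquad\nabla h^\rho(w)=\frac{w-\operatorname{prox}_{\rho h}(w)}{\rho},\qquad\|\nabla h^\rho\|\le2.\tag{8}$$

Note also that $\omega_j\le1$ for $j<J$, and $1\le\omega_J<2$.

### B.1 Technical Lemmas

The first lemma holds for every outcome of the signs.

**Lemma B.1.** *Throughout the algorithm, $l_i\le f_i$ on $\mathbb R^p$ and $h_i(0)\le10$. Consequently $h_i$ is 2-Lipschitz and at most 12 on $\mathbb B$. Moreover, $a_{ij}\le Ch_i$ pointwise and $\|a_{ij}\|\le11C$.*

*Proof.* Call an affine function *admissible* if it lies below $f_i$ everywhere and is within 10 of $f_i$ at the origin. Admissible functions form a convex set, and their slopes have norm at most 1. The initial $l_i$ is admissible because $-v_i\in\partial f_i(v_i)$ and $\|v_i\|\le1$.

Suppose $l_i$ is admissible. Let $t$ be tangent to $h_i^\rho$ at $w\in\mathbb B$, with slope $g$. Then $t\le h_i$ and
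$$t(0)\ge h_i^\rho(w)-\|g\|\ge-2.$$
In particular $\|t\|\le11$. If $h_i(0)\le8$, it follows that $l_i+t$ is admissible.

If $h_i(0)>8$, use the identity $h_i^\rho(w)=h_i(w-\rho g)+\rho\|g\|^2/2$. When $\rho\|g\|\ge2$, the second term is at least $\|g\|$. Otherwise $\|w-\rho g\|\le3$, and the first term is at least $8-6\ge\|g\|$. Thus $t(0)\ge0$, and $l_i+t$ is again admissible.

The factors in (7) lie in $[0,1+1/J]$. So $a_{ij}$ is a nonnegative combination of $t_{ij},\dots,t_{iJ}$ whose coefficients sum to at most $(J+1)(1+1/J)^J\le C$. This gives both bounds on $a_{ij}$. It also shows that step 3 forms a convex combination of $l_i$ and the admissible functions $l_i+t_{ij}$. ∎

In Lemmas B.2–B.6 we fix an epoch and condition on all earlier ones. For a round with point $w$, define the magnitude classes
$$\mathcal I_0=\{i:h_i(w)\ge4\rho_0\},\qquad\mathcal I_j=\{i:4\rho_j\le h_i(w)<8\rho_j\}\quad(j\in[J]).$$
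The next lemma handles the dependence of the iterates on the sample.

**Lemma B.2.** *There is an event $\mathcal E$ of probability at least $1-\xi$ on which, in every round and for every $j\in[J]$,*

$$\sum_{i\in\mathcal S_{j-1}}\big(\sigma_{ij}\langle a_{ij},z_j\rangle-\chi(\langle a_{ij},z_j\rangle)\big)\le k,\tag{9}$$

$$|\mathcal B_j|\le2^j\big(|\mathcal B_j\cap\mathcal S_{j-1}|+k\big),\qquad|\mathcal I_j\cap\mathcal A_j|\le2^{j+1}\big(|\mathcal I_j\cap\mathcal A_j\cap\mathcal S_j|+k\big).\tag{10}$$

*Here $\mathcal A_j$ is taken at the start of the round.*

*Proof.* A *transcript* is any list of grid vectors $(w,z_J,\dots,z_1)$, with $w\in\mathbb B$, for each of the $R$ rounds. It has at most $2pR(J+1)$ coordinates, each with at most $M^{21}$ possible values. There are thus at most $M^{42pR(J+1)}$ transcripts.

Fix a transcript, whether or not it passes the tests (5) and (6). Step (b), formula (7) and step (d) then determine all of $t_{ij},a_{ij},\pi_{ij},\mathcal B_j,\mathcal A_j,\mathcal I_j$ without reference to the signs.

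We have $\chi\ge\ln\cosh$, since both functions are even, vanish at zero, and $\min\{s,1\}\ge\tanh s$ for $s\ge0$. The signs $\sigma_{ij}$ at level $j$ are independent of $\mathcal S_{j-1}$. Hence the exponential of the left side of (9) has expectation at most 1, and (9) fails with probability at most $e^{-k}$.

For a fixed set $\mathcal T$, the variable $X=|\mathcal T\cap\mathcal S_j|$ is binomial, and
$$\mathbb E[e^{-X}]\le\exp\big(-(1-e^{-1})2^{-j}|\mathcal T|\big)\le\exp\big(-2^{-j-1}|\mathcal T|\big).$$
So $|\mathcal T|>2^{j+1}(X+k)$ has probability at most $e^{-k}$. Applied at levels $j-1$ and $j$, this covers both parts of (10).

A union bound over transcripts, rounds and levels gives failure probability at most $3RJ\,M^{42pR(J+1)}e^{-k}\le1/M\le\xi$. Outside this event the inequalities hold for all transcripts, including the one the algorithm produces. ∎

We next show that each regression has a small residual and retires few components.

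**Lemma B.3.** *Let $e_j=\sum_{i\in\mathcal S_{j-1}}(\sigma_{ij}-\pi_{ij})a_{ij}$. On $\mathcal E$, in every round and for every $j\in[J]$,*
$$\omega_{j-1}|e_j(u)|\le3\xi\quad\text{for all }u\in\mathbb B,\qquad|\mathcal B_j|\le2^{j+2}kJ^2.$$

*Proof.* The Huber function satisfies $s\chi'(s)-\chi(s)=\chi'(s)^2/2$. The left side of (9) therefore equals
$$\frac12\sum_{i\in\mathcal S_{j-1}}\pi_{ij}^2+\langle e_j,z_j\rangle.$$
Since $\nabla\Xi_j(z_j)=\eta_jz_j-e_j$ has norm at most $\xi$,
$$\langle e_j,z_j\rangle\ge\frac{\|e_j\|^2-\xi\|e_j\|}{\eta_j}\ge\frac{\|e_j\|^2-\xi^2}{2\eta_j}.$$
Also $\xi^2/\eta_j=k\omega_{j-1}^2\le k$. Thus (9) gives
$$\sum_{i\in\mathcal S_{j-1}}\pi_{ij}^2+\frac{\|e_j\|^2}{\eta_j}\le3k.$$
It follows that $\omega_{j-1}|e_j(u)|\le\omega_{j-1}\sqrt{6k\eta_j}=\sqrt6\,\xi$. It also follows that $|\mathcal B_j\cap\mathcal S_{j-1}|\le3kJ^2$, and (10) gives the bound on $|\mathcal B_j|$. ∎

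Despite sampling, smoothing and retirement, the surrogate does not underestimate $F$ by more than $\xi$ at the computed point.

**Lemma B.4.** *On $\mathcal E$, every round satisfies $F(w)\le\Phi(w)+\xi$.*

*Proof.* We show that $H(w)\le8\widetilde H(w)+\xi$. Fix $j\in[J]$. An index outside $\mathcal A_j$ belonged to one of $\mathcal B_1,\dots,\mathcal B_j$ in an earlier round. By Lemma B.3, there are at most $2^{j+3}RkJ^2$ such indices. Together with (10), this gives
$$|\mathcal I_j|\le2^{j+1}|\mathcal I_j\cap\mathcal A_j\cap\mathcal S_j|+10\cdot2^jRkJ^2.$$
For $i\in\mathcal I_j$ we have $h_i(w)<8\rho_j$, and $h_i^{\rho_j}(w)\ge2\rho_j$ by (8). All envelopes are nonnegative and $\omega_j\rho_j=\nu$, so
$$\frac1m\sum_{i\in\mathcal I_j}h_i(w)\le\frac{8\rho_j}m|\mathcal I_j|\le8\omega_j\sum_{i\in\mathcal S_j\cap\mathcal A_j}h_i^{\rho_j}(w)+80\nu RkJ^2.$$

At level zero, $\mathcal S_0=\mathcal A_0=[m]$ and $h_i(w)\le2h_i^{\rho_0}(w)$ for $i\in\mathcal I_0$. An index in none of the classes has $h_i(w)<4\rho_J\le4\nu$. Summing these bounds,
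$$H(w)\le8\widetilde H(w)+80\nu RkJ^3+4\nu\le8\widetilde H(w)+\xi.\qquad∎$$

Let $T^{(r)}=\sum_{j=0}^J\omega_j\sum_{i\in\mathcal S_j}t_{ij}$ be the tangent to $\widetilde H$ at $w$ in round $r$. Define also
$$Z(u)=\sum_{j=0}^J\omega_j\sum_{i\in\mathcal S_j}h_i(u).$$
Then $\widetilde H\le Z$ in every round, and $\mathbb E[Z(u)]=(J+1)H(u)$ for fixed $u$. The next lemma bounds the loss in the transfer.

**Lemma B.5.** *On $\mathcal E$, for every $u\in\mathbb B$,*
$$\sum_{r=1}^R\frac1m\sum_{i=1}^ma_i^{(r)}(u)\ \ge\ \sum_{r=1}^RT^{(r)}(u)-3RJ\xi-CZ(u).$$

*Proof.* Fix a round, and put $Y_j=\omega_j\sum_{i\in\mathcal S_j}a_{ij}$ and $T_j=\omega_j\sum_{i\in\mathcal S_j}t_{ij}$. By the definition of the samples,
$$Y_j=\omega_{j-1}\sum_{i\in\mathcal S_{j-1}}(1+\sigma_{ij})a_{ij}.$$
Formula (7) then yields
$$Y_{j-1}=T_{j-1}+Y_j-\omega_{j-1}e_j-\omega_{j-1}\sum_{i\in\mathcal S_{j-1}\cap\mathcal B_j}\Big(\pi_{ij}-\frac1J\Big)a_{ij}.$$
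The coefficients in the last sum lie in $[0,1]$, and $a_{ij}\le Ch_i$ with $h_i\ge0$. Evaluate at $u$, apply Lemma B.3, and telescope from $Y_J=T_J$:
$$\frac1m\sum_{i=1}^ma_i^{(r)}(u)=Y_0(u)\ge T^{(r)}(u)-3J\xi-C\sum_{j=1}^J\omega_{j-1}\sum_{i\in\mathcal S_{j-1}\cap\mathcal B_j}h_i(u).$$

If $i\in\mathcal B_j$ in some round, then $t_{ij}=\dots=t_{iJ}=0$ in all later rounds of the epoch. In those rounds $a_{ij}=0$ and $\pi_{ij}=0$. So for each $j$, the sets $\mathcal B_j$ of different rounds are disjoint. Summed over $r$, the double sums therefore total at most $Z(u)$. ∎

We can now prove that an epoch contracts the residual.

**Lemma B.6.** *Let $H^+$ be the average residual after the epoch. For each fixed $u\in\mathbb B$,*
$$\mathbb E[H^+(u)]\le\Big(1-\frac1{16C}\Big)H(u)+\frac{F(u)-F^\star}{8C}+14\xi.$$

*Proof.* On $\mathcal E$, test (5) and Lemma B.4 give, in each round,
$$l(u)+8T^{(r)}(u)=\Phi(w)+\langle\nabla\Phi(w),u-w\rangle\ge\Phi(w)-\xi\ge F^\star-2\xi.$$
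Since $l=F-H$, this means $8T^{(r)}(u)\ge H(u)-(F(u)-F^\star)-2\xi$. By step 3 and Lemma B.5, on $\mathcal E$,
$$H^+(u)\le\Big(1-\frac1{8C}\Big)H(u)+\frac{F(u)-F^\star}{8C}+2\xi+\frac{Z(u)}R.$$
The right side is always nonnegative. Outside $\mathcal E$ we have $H^+(u)\le12$ by Lemma B.1. Take expectations and use $(J+1)/R=1/(16C)$. ∎

It remains to solve the subproblems. The following is a form of the stochastic primal-dual method of Chambolle et al. (2018). We include a proof for the parameters we use.

**Lemma B.7.** *Let $g$ be closed and $\mu$-strongly convex. Let $(\phi_i)$ be a nonempty finite family of convex functions, with $\phi_i$ being $L_i$-smooth. Let $x^\star$ minimize $g+\sum_i\phi_i$, and suppose $\|\nabla\phi_i(x^\star)\|^2\le L_i$. Put*
$$Q=\sum_i\Big(1+\sqrt{L_i/\mu}\Big),\quad q_i=\frac{1+\sqrt{L_i/\mu}}Q,\quad\tau=\frac1{\mu Q},\quad s_i=\frac\tau{q_i},\quad\theta=1-\frac1{2Q}.$$
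*Start from $x=e=0$ and $v_i=0$. In each step, compute*
$$x^+=\operatorname{prox}_{\tau g}\Big(x-\tau\sum_iv_i-\tau\theta e\Big),$$
*draw one index $i$ with probability $q_i$, and set*
$$v_i^+=\hat v_i:=\nabla\phi_i^{s_i}(x^++s_iv_i),\qquad e^+=(\hat v_i-v_i)/q_i.$$
*The other $v_i$ are unchanged. After $t$ steps,*
$$\mathbb E\|x-x^\star\|^2\le\theta^t\big(2Q\|x^\star\|^2+2Q^2/\mu\big).$$

*Proof.* Define $\hat v_i$ for all $i$ by the same formula. Write $X=x-x^\star$, $V_i=v_i-\nabla\phi_i(x^\star)$ and $\hat V_i=\hat v_i-\nabla\phi_i(x^\star)$.

Since $-\sum_i\nabla\phi_i(x^\star)\in\partial g(x^\star)$, strong monotonicity of $\partial g$ gives
$$\Big(\mu+\frac1{2\tau}\Big)\|X^+\|^2+\frac{\|X^+-X\|^2}{2\tau}\le\frac{\|X\|^2}{2\tau}-\Big\langle\sum_iV_i+\theta e,\ X^+\Big\rangle.\tag{11}$$
By the definition of the envelope, $\hat v_i=\nabla\phi_i(x^++s_i(v_i-\hat v_i))$. Cocoercivity of $\nabla\phi_i$ then gives
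$$\Big(\frac{s_i}2+\frac1{L_i}\Big)\|\hat V_i\|^2+\frac{s_i}2\|\hat V_i-V_i\|^2\le\frac{s_i}2\|V_i\|^2+\langle X^+,\hat V_i\rangle.\tag{12}$$

Let $c_i=(s_i/2+1/L_i)/q_i$ and
$$\Omega=\mu\|X\|^2+\frac{\|X-\tau e\|^2}{2\tau}+\sum_ic_i\|V_i\|^2.$$
Conditionally on the current state, $X^+$ is deterministic, and
$$\mathbb E[e^+]=\sum_i(\hat V_i-V_i),\qquad\tau\,\mathbb E\|e^+\|^2=\sum_is_i\|\hat V_i-V_i\|^2,$$
$$\mathbb E\|V_i^+\|^2=q_i\|\hat V_i\|^2+(1-q_i)\|V_i\|^2.$$
Add (11) to the sum of (12) over $i$, and use
$$-\theta\langle e,X^+-X\rangle\le\frac{\tau\theta^2}2\|e\|^2+\frac{\|X^+-X\|^2}{2\tau}.$$
The result is
$$\mathbb E[\Omega^+]\le\frac{\|X\|^2}{2\tau}-\theta\langle e,X\rangle+\frac{\tau\theta^2}2\|e\|^2+\sum_i\Big(c_i-\frac1{L_i}\Big)\|V_i\|^2.$$

We have $1/(2\tau)\le\theta(\mu+1/(2\tau))$ because $1+Q/2\le2Q$. We have $c_i-1/L_i\le\theta c_i$ because
$$c_iL_i=\frac{\tau L_i}{2q_i^2}+\frac1{q_i}\le\frac{3Q}2.$$
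Hence $\mathbb E[\Omega^+]\le\theta\Omega$. Initially $\Omega\le2\mu Q\|x^\star\|^2+2Q^2$, and always $\Omega\ge\mu\|X\|^2$. ∎

**Lemma B.8.** *A round of MSDT can be carried out with an expected*
$$O\big(m\log M+\sqrt p\,\epsilon^{-1}\log^9M\big)$$
*steps, each using $O(1)$ evaluations and $\tilde O(p)$ other operations. All query points have norm at most $4+\rho_0$.*

*Proof.* The parameters satisfy
$$k\le M^3,\qquad\nu^{-1}\le M^6,\qquad M^{-5}\le\eta_j\le M^2,\qquad m(11C)^2\le M.$$
Put $W=\sum_j\omega_j|\mathcal S_j|$. Then $W\le4m$ always, and $\mathbb E[W]=J+1$.

*Subproblem (5).* In Lemma B.7, let $g$ be $l+\frac\xi2\|\cdot\|^2$ restricted to $\mathbb B$. Take the smooth terms to be $8\omega_jh_i^{\rho_j}$ for $i\in\mathcal S_j\cap\mathcal A_j$. Such a term has smoothness constant $8\omega_j^2/\nu$, which exceeds the bound $256\omega_j^2$ on its squared gradient. Since $RJ^3k=O(p\log^9M)$,
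$$\mathbb E[Q]\le2m+(J+1)\sqrt{\frac8{\nu\xi}}=O\big(m+\sqrt p\,\epsilon^{-1}\log^{7.5}M\big).$$

The minimizer satisfies $\langle\nabla\Phi(x^\star),x^\star-u\rangle\le\xi\langle x^\star,u-x^\star\rangle\le\xi/4$ for all $u\in\mathbb B$. Also $\|\nabla\Phi\|\le1+16W\le M$, and $\nabla\Phi$ has Lipschitz constant at most $16W/\nu\le M^7$. So every $w\in\mathbb B$ within $M^{-9}$ of $x^\star$ satisfies (5).

*Subproblem (6).* If $\mathcal S_{j-1}$ is empty, take $z_j=0$. Otherwise, put the linear and quadratic parts of $\Xi_j$ in $g$. The smooth terms $\chi(\langle a_{ij},\cdot\rangle)$ have explicit proximal maps. By Lemma B.1, we may take $(11C)^2$ as their smoothness constant, and this also bounds their squared gradients. The values of $Q$, summed over $j$, have expectation at most
$$2m+\frac{11CJ\sqrt k}\xi=O\big(m+\sqrt p\,\epsilon^{-1}\log^6M\big).$$
The minimizer has norm at most $22Cm/\eta_j\le M^6$, and $\nabla\Xi_j$ is $2M^2$-Lipschitz. So every point within $M^{-9}$ of the minimizer satisfies (6).

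*Rounding and testing.* In both cases, $Q$, $1/\mu$ and $\|x^\star\|$ are at most $M^{O(1)}$. By Lemma B.7 and Markov's inequality, $O(Q\log M)$ steps reach distance $M^{-9}/2$ from the minimizer with probability at least $1/2$. Round each coordinate toward zero onto the grid. This preserves membership in $\mathbb B$, and it moves a successful iterate by at most $\sqrt{p+1}\,M^{-10}\le M^{-9}/2$.

Then check the test, which needs one full gradient of the subproblem. Note that the left side of (5) equals $\langle\nabla\Phi(w),w\rangle+\|\nabla\Phi(w)\|$. Repeat until the test passes; the expected number of attempts is at most two. The rest of the round takes $O(mJ)$ steps.

*Evaluations.* The solver maintains $\sum_iv_i$, so a step changes only $O(1)$ vectors. For $\phi=8\omega_jh_i^{\rho_j}$ we have $\phi^s=8\omega_jh_i^{\rho_j+8\omega_js}$. Moreover,
$$\operatorname{prox}_{\rho h_i}(v)=\operatorname{prox}_{\rho f_i}(v+\rho\nabla l_i).$$
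So a solver step for (5) uses one evaluation, as does the computation of one $t_{ij}$.

In Lemma B.7, $s_i\le(\mu L_i)^{-1/2}$, which here gives $8\omega_js\le\sqrt{8\nu/\xi}\le1$. The corresponding dual vector has norm at most $16\omega_j$. The query point therefore has norm at most $1+2+(\rho_0+1)$. Queries for tangents and tests have norm at most $1+\rho_0$. ∎

### B.2 Proof of Theorem 4.3

Iterate Lemma B.6, starting from $H(u)\le12$. After $S$ or more epochs,
$$\mathbb E[H(u)]\le12\xi+2(F(u)-F^\star)+224C\xi\le2(F(u)-F^\star)+226C\xi.\tag{13}$$
Since $226C\xi\le\epsilon$ and $l_i\le f_i$ by Lemma B.1, the minorants satisfy Definition 4.1.

Let $u^\star$ minimize $F$ on $\mathbb B$, and consider the last round of the last epoch. On that epoch's event $\mathcal E$, Lemma B.4, convexity and (5) give
$$F(w)\le\Phi(w)+\xi\le\Phi(u^\star)+2\xi\le F^\star+8Z(u^\star)+2\xi.$$
Outside $\mathcal E$ we have $F(w)-F^\star\le2$. The last epoch starts after $S$ completed epochs and uses fresh signs. So (13) gives
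$$\mathbb E[F(w)]-F^\star\le8(J+1)\cdot226C\xi+4\xi\le10^4(J+1)^2\xi=\epsilon.$$

There are $(S+1)R=O(\log^4M)$ rounds, and $\log M=O(\log(mp/\epsilon))$. Lemma B.8 now gives the stated costs. Finally, $\rho_0=m\nu\le m\epsilon/p$, which is at most 1 when $\epsilon\le\sqrt p/m$. ∎

## C Postponed Proofs in Subsection 4.3

**Proof of Theorem 4.7.** We use chains of random orthonormal vectors with an insensitive zone, following Woodworth and Srebro (2016). To keep the dimension small, we hide the links of each chain among many zero functions.

*Construction.* Set
$$\tau=6K\sqrt{\frac{\ln m}p},\qquad\alpha=4q\tau,\qquad U=\Big\lfloor\frac1{q\alpha^2}\Big\rfloor,\qquad s=\Big\lfloor\frac mU\Big\rfloor.$$
The hypotheses give $q\alpha^2\le1$. Hence $U\ge1/(2q\alpha^2)$, $Uq\le p/4$ and $s\ge\max\{4q,\ m/(2U)\}$.

Draw a uniformly random orthonormal family $(v_{c,j})_{c\in[U],\,j\in[q]}$. Chain $c$ consists of the $q$ links
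$$\tfrac12\big(\alpha-\langle v_{c,1},w\rangle\big)_+,\qquad\tfrac12\big(\langle v_{c,j-1}-v_{c,j},w\rangle-2\tau\big)_+\quad(2\le j\le q).$$
Give each chain its own block of $s$ indices, and place its links at uniformly random distinct indices of that block. All other components are zero.

Every component is convex, nonnegative and 1-Lipschitz. All of them vanish at $\alpha\sum_{c,j}v_{c,j}\in\mathbb B$, so $F^\star=0$. If $\langle v_{c,q},w\rangle\le\tau$, telescoping shows that the links of chain $c$ sum to at least $(\alpha-2q\tau)/2=\alpha/4$ at $w$.

*A simulated oracle.* Say that link $j$ of a chain, with its vector $v_{c,j}$, is *discovered* when its index is queried after all earlier links of that chain have been discovered. The simulated oracle answers correctly for discovered links, including at the discovering query. It treats every other component as zero.

In the simulation, condition on the positions, the algorithm's coins and the vectors discovered so far. Each undiscovered vector is then uniform on the unit sphere of a subspace of dimension at least $p/2$. Its inner product with the next query point, or with the output, exceeds $\tau$ in absolute value with probability at most
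$$2\exp\big(-p\tau^2/(4K^2)\big)=2m^{-9}.$$
There are at most $m^2$ such points and at most $m$ vectors. So the event $\mathcal G$ that this never happens has probability at least $3/4$.

On $\mathcal G$, a link queried before its predecessor is discovered vanishes at the query point. That point is then its own proximal point, exactly as for the zero function. Hence the simulated and true runs coincide on $\mathcal G$.

*Counting discoveries.* Let $X$ be the number of links discovered in the simulation. When a link becomes the next one in its chain, its position is conditionally uniform over at least $s/2$ indices. It is therefore found within the next $s/4$ queries to its block with probability at most $1/2$.

At most $X+U$ links ever become next. The number of discoveries that take more than $s/4$ queries is at most $mq/(16s)\le Uq/8$. Thus
$$\mathbb E[X]\le\frac{\mathbb E[X]+U}2+\frac{Uq}8,$$
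which gives $\mathbb E[X]\le Uq/2$ because $q\ge4$.

So in expectation at least $U/2$ chains are incomplete, and outcomes outside $\mathcal G$ account for at most $U/4$ of them. On $\mathcal G$, each incomplete chain contributes at least $\alpha/(4m)$ to $F(\hat w)$. Therefore
$$\mathbb E[F(\hat w)]\ge\frac{U\alpha}{16m}\ge\frac1{32q\alpha m}=\frac{\sqrt p}{768\,K\,q^2\,m\sqrt{\ln m}}.$$
This is an average over instances, so some fixed instance satisfies the same bound. ∎
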